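# Worst-Case Stream Switching and Computational Hardness of Secrecy Capacity in MIMO Wiretap Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The secrecy capacity of a Gaussian multiantenna wiretap channel under a total power constraint can be reached by repeating closed-form water-filling steps. Within one step, raising the power never switches a stream off. We ask whether the limit of the iteration keeps this simplicity, and show that in the worst case it does not, even for strictly degraded channels. We construct channels with $k+2$ antennas per terminal for which the optimal number of streams, along $2^k$ increasing powers, is one plus the binary digit sum of $0,1,\ldots,2^k-1$. Streams can thus switch off exponentially many times. We also determine all possible drops: with $n_{\rm T}$ transmit antennas, more power can turn $r$ streams into $r'$ streams, $1\le r'<r$, if and only if $r<n_{\rm T}$. Finally, computing the secrecy capacity to an accuracy given in binary is at least as hard as approximate feasibility for bounded semidefinite programs, and is therefore P-hard. The constructions use low signal-to-noise ratios and ill-conditioned channels.**

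## I. Introduction

A transmitter with several antennas can protect a message by choosing the directions in which it radiates. For the Gaussian multiple-input multiple-output (MIMO) wiretap channel, this choice is an optimization over the input covariance [1], [2]. The rank of the optimal covariance is the number of data streams.

Under a covariance constraint, one generalized eigenvalue decomposition solves the problem [3]. Under a total power constraint, explicit solutions are known in the full-rank case [4], [5] and in some rank-deficient cases [6]. In general, the rank is at most the number of positive eigenvalues of the difference of the two channel Gram matrices [5, Corollary 3]. The remaining cases are treated numerically, for example by a Newton method [7] or, for degraded channels, by determinant maximization [8]. Nguyen, Vu, Juntti and Tran [9] showed that it suffices to iterate closed-form steps, in each of which the covariance is obtained by water-filling.

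The method of [9] raises the question of how much of water-filling survives in the limit. Do streams still switch on once and stay on as the power grows? Could a few well-chosen closed-form steps replace the iteration? We answer both parts for strictly degraded channels, where the problem is convex and has a unique solution.

- With $n\ge4$ transmit antennas, the largest possible number of rank drops along increasing powers lies between $2^{n-4}-1$ and $2^{\mathcal O(n^2)}$ (Theorem 1).
- Full rank persists at all higher powers, and every other drop between positive ranks occurs for some channel (Theorem 2).
- Computing the capacity to an accuracy given in binary is P-hard (Theorem 3). Unless $\mathsf P=\mathsf{NC}$, polylogarithmically many parallelizable matrix operations cannot do it.

To our knowledge, neither a decrease of the optimal rank with power nor a hardness result has been established for this problem. The closest result is [5, Theorem 1], whose full-rank solution increases with power and yields the converse part of Theorem 2.

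Several of our tools have precedents. Second-order expansions of the secrecy capacity at low signal-to-noise ratio (SNR) appear in [10], and our quadratic model is a positive semidefinite least-squares problem [11]. Exponentially long solution paths are known for parametric linear programs [12] and the Lasso [13]. The hardness proof uses the classical encoding of circuits by linear programs [14], [15], and unit-vector gadgets in the spirit of [16].

*Notation:* $X^H$, $X^\dagger$, $|X|$ and $\|X\|$ are the conjugate transpose, pseudoinverse, determinant and spectral norm of a matrix $X$. The first coordinate vector is $e_1$, and $\mathbf 1$ is the all-ones vector. The number of ones in the binary expansion of $j$ is $\mathrm{wt}(j)$. $\mathsf{NC}$ refers to uniform circuits of polynomial size and polylogarithmic depth.

## II. Background

### A. Channel Model

Let $H\in\mathbb C^{n_{\rm R}\times n_{\rm T}}$ and $G\in\mathbb C^{n_{\rm E}\times n_{\rm T}}$ be the channels to the receiver and the eavesdropper, both with unit white Gaussian noise. Put $A=H^HH$ and $B=G^HG$. The secrecy capacity is [1], [2]

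$$C_{\rm s}(P)=\max_{S\succeq0,\ \mathrm{Tr}(S)\le P}C(S),\qquad C(S)=\log\frac{|I+AS|}{|I+BS|}. \tag{1}$$

Throughout the paper the channel is *strictly degraded*, i.e., $A\succ B$. Then $C$ is strictly concave and

$$\nabla C(S)=A(I+SA)^{-1}-B(I+SB)^{-1}\succ0. \tag{2}$$

Hence (1) has a unique solution $S^\star(P)$, and its trace is $P$. A matrix $S\succeq0$ of trace $P$ is this solution exactly when the Karush–Kuhn–Tucker (KKT) conditions

$$A-B+M=\mu(I+AS)(I+SB),\qquad M\succeq0,\qquad MS=0 \tag{3}$$

hold for some $M$ and real $\mu$ [5]. We write $r(P)=\operatorname{rank}S^\star(P)$.

### B. Existing Solution by Iterated Water-Filling

Let $\bar H=[H^T,G^T]^T$. Given a joint noise covariance $\Omega$ and a price $Q=G^H(I+GSG^H)^{-1}G$ computed from the current iterate $S$, the method of [9] solves

$$\underset{W\succeq0,\ \mathrm{Tr}(W)\le P}{\text{maximize}}\ \log|\Omega+\bar HW\bar H^H|-\mathrm{Tr}(QW). \tag{4}$$

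An inner loop updates $\Omega$, and an outer loop updates $Q$. By [9, (12)] and Sylvester's law of inertia, the solution of (4) with multiplier $\mu>0$ has one stream for each eigenvalue of $\bar H^H\Omega^{-1}\bar H-Q$ above $\mu$. More power means a smaller $\mu$, so streams can only switch on.

For a strictly degraded channel, the noise cross-covariance $GH^\dagger$ is optimal for every input and gives $\bar H^H\Omega^{-1}\bar H=A$. With this choice, $S^\star(P)$ solves (4) at its own price. All the effects below therefore come from the dependence of the price on the solution.

## III. Proposed Construction

The construction has three ingredients:

- At low SNR, (1) reproduces a quadratic program, including the rank of its solution.
- One extra antenna turns the power into a parameter of that program.
- Each further antenna compares a stored number with a threshold. It either subtracts the threshold or opens a stream.

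### A. A Quadratic Model

For $D=\mathrm{diag}(d_1,\ldots,d_N)\succ0$ and Hermitian $T$, consider minimizing the strictly convex function

$$q(X)=\mathrm{Tr}(TX)+\mathrm{Tr}(DX^2) \tag{5}$$

over $X\succeq0$. The minimizer is characterized by

$$M=T+DX+XD,\qquad X\succeq0,\qquad M\succeq0,\qquad XM=0. \tag{6}$$

We call $(X,M)$ the *solution of* $(D,T)$. We always have $\operatorname{rank}X+\operatorname{rank}M\le N$, and the solution is *strict* if equality holds.

Let $\delta X,\delta M,\delta T$ be the differences between two instances with the same $D$. By (6), $\mathrm{Tr}(\delta X\,\delta M)\le0$. The Cauchy–Schwarz inequality then gives

$$\sum_{i,j}(d_i+d_j)|\delta X_{ij}|^2\le\sum_{i,j}\frac{|\delta T_{ij}|^2}{d_i+d_j}. \tag{7}$$

**Lemma 1.** *Suppose that, for finitely many real numbers $\mu_j$, the solution $(X_j,M_j)$ of $(D,T+\mu_jI)$ is strict and $X_j\ne0$. Then there are $\eta>0$ and a nonempty open set of strictly degraded channels with $n_{\rm T}=n_{\rm R}=n_{\rm E}=N$ on which $r(\eta\,\mathrm{Tr}X_j)=\operatorname{rank}X_j$ for all $j$.*

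### B. Turning Power into a Parameter

For $s\in\mathbb C^N$, define

$$T(\theta)=T+\theta\,(Dss^H+ss^HD). \tag{8}$$

**Lemma 2.** *Let $\theta_0>\cdots>\theta_m>0$, and suppose that the solution $(X_j,M_j)$ of each $(D,T(\theta_j))$ is strict. Then there are powers $P_0<\cdots<P_m$ and a nonempty open set of strictly degraded channels with $n_{\rm T}=n_{\rm R}=n_{\rm E}=N+1$ on which $r(P_j)=1+\operatorname{rank}X_j$ for all $j$.*

### C. Performing One Comparison

If a strict solution has $e_1^HM^\dagger e_1>0$, we call $h=1/(e_1^HM^\dagger e_1)$ its *level*.

**Lemma 3.** *Let the solution $(X,M)$ of $(D,T)$ be strict with level $h$, and let $a>0$, $a\neq h$. Put*

$$D'=\begin{bmatrix}D&0\\0&1/\epsilon\end{bmatrix},\qquad T'=\begin{bmatrix}T&\epsilon e_1\\ \epsilon e_1^H&\epsilon^2/a\end{bmatrix}.$$

*For all small $\epsilon>0$, the solution $(X',M')$ of $(D',T')$ is strict and has a level $h'$. Moreover:*

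1. *If $a<h$, then $\operatorname{rank}X'=\operatorname{rank}X$, and $h'\to h-a$ as $\epsilon\to0$.*
2. *If $a>h$, then $\operatorname{rank}X'=\operatorname{rank}X+1$, and $h'\to h$ as $\epsilon\to0$.*

Lemmas 1–3 are proved in Appendices A–C.

### D. Rank Analysis

A *drop* along powers $P_0<P_1<\cdots$ is an index $j$ with $r(P_{j+1})<r(P_j)$.

**Theorem 1.** *For every $k\ge2$, there are powers $P_0<\cdots<P_{2^k-1}$ and a nonempty open set of strictly degraded channels with $n_{\rm T}=n_{\rm R}=n_{\rm E}=k+2$ on which*

$$r(P_j)=1+\mathrm{wt}(j),\qquad j=0,\ldots,2^k-1. \tag{9}$$

*This sequence has $2^{n_{\rm T}-4}-1$ drops. No strictly degraded channel has more than $5n_{\rm T}9^{4n_{\rm T}^2}$ drops along any increasing sequence of powers.*

*Proof:* Let $\ell_j=2^k-1-j$ and $\theta_j=\ell_j+\frac12$. Start with $N=1$, $D=\frac12$ and $T(\theta)=\theta$. At $\theta_j$ the solution is $(0,\theta_j)$, which is strict with level $\theta_j$.

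Apply Lemma 3 with $a=2^{k-1},2^{k-2},\ldots,1$ in turn. At each stage use a single $\epsilon$, small enough for all $2^k$ values of $j$. We maintain the following invariant before the stage with $a=2^{i-1}$:

$$(\ell_j\bmod2^i)<h<(\ell_j\bmod 2^i)+1.$$

If the binary digit of $\ell_j$ with weight $a$ is one, then $a<h$. The rank is unchanged, and the new level is close to $h-a$. If that digit is zero, then $a>h$. The rank grows by one, and the new level is close to $h$. In both cases the invariant holds for $i-1$ once $\epsilon$ is small.

After $k$ stages, $\operatorname{rank}X_j$ is the number of zeros among the $k$ digits of $\ell_j$, which is $\mathrm{wt}(j)$. The final family has size $k+1$ and depends on $\theta$ only through $\theta e_1e_1^H$. Since $d_1=\frac12$, it has the form (8) with $s=e_1$, and Lemma 2 gives (9). Drops occur exactly at the indices $j\equiv3\pmod4$ with $j<2^k-1$. There are $2^{k-2}-1$ of them.

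For the upper bound, fix $1\le\rho\le n_{\rm T}$. In (3), substitute $S=VV^H$ and $M=UU^H$, where $V$ has $\rho$ columns and $U$ is square. This defines a real algebraic set by equations of degree at most 5 in at most $4n_{\rm T}^2+1$ variables. Its image under $\mathrm{Tr}(S)$ is $\{P\ge0:r(P)\le\rho\}$.

A real algebraic set in $\mathbb R^m$ defined in degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components [17]. The image is therefore a union of at most $5\cdot9^{4n_{\rm T}^2}$ intervals. Distinct drops to rank $\rho$ end in distinct intervals. Summing over $\rho$ proves the bound. ∎

**Theorem 2.** *Let $1\le r'<r\le n_{\rm T}$. A strictly degraded channel with $n_{\rm T}$ transmit antennas and powers $P<P'$ satisfying $r(P)=r$ and $r(P')=r'$ exists if and only if $r<n_{\rm T}$.*

*Proof:* Suppose $r<n_{\rm T}$. Let $N=r-r'+1$ and $D=\mathrm{diag}(1,\ldots,N)$, and define $Y$ by

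$$DY+YD=\mathbf 1\mathbf 1^T-\gamma I.$$

At $\gamma=0$, $Y$ is the positive definite Cauchy matrix $[1/(i+j)]$. Fix $\gamma>0$ so small that $Y\succ0$, and put

$$s=\frac{Y\mathbf 1}{\sqrt{\mathbf 1^TY\mathbf 1}},\qquad X=Y-ss^T.$$

Then $X\succeq0$, and its kernel is spanned by $\mathbf 1$. Choose $T$ in (8) so that $T(1)=\gamma I$. The solution at $\theta=1$ is $(0,\gamma I)$. Since $T(2)+DX+XD=\mathbf 1\mathbf 1^T$, the solution at $\theta=2$ is $(X,\mathbf 1\mathbf 1^T)$. Both are strict.

Append $r'-1$ decoupled coordinates with $T_{ii}=-1$, and $n_{\rm T}-1-r$ with $T_{ii}=1$, all with $d_i=1$ and $s_i=0$. The size is now $n_{\rm T}-1$. The solutions at $\theta=2$ and $\theta=1$ are strict, with ranks $r-1$ and $r'-1$. Lemma 2 gives the channel.

For the converse we follow the proof of [5, Theorem 1]. Suppose $S^\star(P)\succ0$, so that $M=0$ in (3). With $R=A^{-1}+S$ and $Z=B+B(A-B)^{-1}B\succeq0$, equation (3) is equivalent to

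$$R+R^2Z=I/\mu .$$

Thus $R$ and $Z$ commute, and in a common eigenbasis their eigenvalues satisfy $\rho_i+z_i\rho_i^2=1/\mu$. As $\mu$ decreases to zero, the positive roots $\rho_i$ increase continuously and without bound. The resulting matrices $S=R-A^{-1}$ remain positive definite, satisfy (3), and attain every trace above $P$. Hence full rank persists. ∎

### E. Complexity Analysis

Let SC denote the following problem. Given rational $H,G$ with $A\succ B$ and rational $P,\varepsilon>0$, all in binary, compute $C_{\rm s}(P)$ to within $\varepsilon$.

For a real symmetric $n\times n$ matrix $K$ with zero diagonal, define

$$\begin{aligned}\tau(K)&=\min\{\mathrm{Tr}(Y):Y\succeq0,\ Y_{ij}=K_{ij}\text{ for }i\ne j\}\\&=\max\{-\mathrm{Tr}(KR):R\succeq0,\ R_{ii}=1\},\end{aligned}\tag{10}$$

where $Y$ and $R$ are real. These two programs are dual and strictly feasible. The second is the semidefinite relaxation of MaxCut [18].

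**Lemma 4.** *Let $K$ be rational with $|K_{ij}|\le1$, and let $\delta\in(0,1)$ be rational. One can compute in $\mathsf{NC}$ a rational strictly degraded channel with $n_{\rm T}=n+1$ and diagonal $G$, together with rationals $\eta>0$, $\Gamma$ and $L\ge1$, such that*

$$\left|\frac1{2L}\left(\frac{\eta-C_{\rm s}(\eta)}{\eta^2}+\Gamma\right)-\tau(K)\right|\le\delta. \tag{11}$$

An instance of *bounded semidefinite feasibility* consists of rational equations $\mathrm{Tr}(F_lZ)=f_l$ and a rational $\sigma>0$, all in binary. The unknown is a real $Z\succeq0$ with all $Z_{ii}\le1$. The task is to distinguish two cases:

(a) some such $Z$ satisfies all the equations;

(b) every such $Z$ violates some equation by at least $\sigma$.

**Lemma 5.** *From such an instance one can compute in $\mathsf{NC}$ a matrix $K$ as in Lemma 4 and a rational $\gamma\in(0,1)$ such that $\tau(K)=1$ in case (a) and $\tau(K)\le1-\gamma$ in case (b).*

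Lemmas 4 and 5 are proved in Appendices D and E.

**Theorem 3.** *Bounded semidefinite feasibility reduces in $\mathsf{NC}$ to a single instance of SC with diagonal $G$. In particular, SC is P-hard under $\mathsf{NC}$ reductions.*

*Proof:* Apply Lemma 5, and then Lemma 4 with $\delta=\gamma/5$. Solving SC with $P=\eta$ and $\varepsilon=\delta\eta^2$ determines $\tau(K)$ to within $2\gamma/5$, which separates the two cases.

Evaluating a circuit of $m$ NAND gates is P-complete [15]. Assign a variable in $[0,1]$ to each input and gate. Fix the inputs, require the output to be one, and for a gate $c$ with inputs $a,b$ impose

$$x_c\ge1-x_a,\qquad x_c\ge1-x_b,\qquad x_c\le2-x_a-x_b.$$

Turn these inequalities into equations with slacks in $[0,1]$, and place all variables on the diagonal of $Z$. If the circuit outputs one, its true values give case (a).

Conversely, suppose all violations are below $\sigma=2^{-m-1}$. The error at a gate is then below $\sigma$ plus the errors at its two inputs. Every error is thus below $(2^{m+1}-1)\sigma=1-\sigma$. Since the output variable exceeds $1-\sigma$, the circuit outputs one. An output of zero therefore gives case (b). ∎

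Matrix products, inverses and high-precision approximate Hermitian eigenvalue decompositions are computable in $\mathsf{NC}$ (see [19]). These are the operations behind the closed forms in [3] and [9]. A composition of polylogarithmically many such steps, on data of polynomial length, is again in $\mathsf{NC}$. By Theorem 3 it cannot solve SC unless $\mathsf P=\mathsf{NC}$. The theorem does not exclude linear convergence, since $\log(1/\varepsilon)$ counts toward the input length.

## IV. Illustrative Examples

For six antennas, Theorem 1 gives sixteen increasing powers at which the numbers of streams are

$$1,\ 2,\ 2,\ 3,\ 2,\ 3,\ 3,\ 4,\ 2,\ 3,\ 3,\ 4,\ 3,\ 4,\ 4,\ 5.$$

By Theorem 2, a drop needs at least three transmit antennas. The core of such an example can be checked by hand. Take $D=\mathrm{diag}(1,9)$, $T=\mathrm{diag}(0,144)$ and $s=\mathbf 1$. Then $T(1)=\left[\begin{smallmatrix}2&10\\10&162\end{smallmatrix}\right]\succ0$, so $X=0$ at $\theta=1$. At $\theta=21$, (6) holds with

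$$X=\begin{bmatrix}9&-3\\-3&1\end{bmatrix},\qquad M=60\begin{bmatrix}1&3\\3&9\end{bmatrix}.$$

Lemma 2 turns this into a three-antenna channel that needs two streams at one power, while beamforming is optimal at about 21 times that power.

These behaviors hold on open sets, so they have positive probability under independent Rayleigh fading. We do not claim that this probability is appreciable.

## V. Conclusion

For strictly degraded MIMO wiretap channels under a total power constraint, the limit of iterated water-filling can behave very differently from each of its steps. Its rank can fall exponentially many times as the power grows, and can fall from any value short of full rank to any smaller positive value. Computing the capacity to an accuracy given in binary is P-hard. The gap between the $2^{\Omega(n_{\rm T})}$ and $2^{\mathcal O(n_{\rm T}^2)}$ bounds on the number of drops remains open, as does the number of drops for typical channels.

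## Appendix A: Proof of Lemma 1

Scaling $D$, $T$ and all $\mu_j$ by one positive constant leaves each $X_j$ unchanged, so we may assume $D\succ I/2$. Consider the square channels with

$$\|B-(D-I/2)\|<\eta^2,\qquad\|A-B-(I-\eta T)\|<\eta^2.$$

For small $\eta$ they form a nonempty open set of strictly degraded channels. All estimates below are uniform over this set and over bounded $X\succeq0$.

Since $AXA-BXB=DX+XD+\mathcal O(\eta)$, (2) gives

$$\nabla C(\eta X)=I-\eta(T+DX+XD)+\mathcal O(\eta^2). \tag{12}$$

Integrating from zero yields $C(\eta X)=\eta\,\mathrm{Tr}(X)-\eta^2q(X)+\mathcal O(\eta^3)$.

The matrix $X_j$ is the unique minimizer of $q$ on the compact set $\{X\succeq0:\mathrm{Tr}X=\mathrm{Tr}X_j\}$. Hence $S_j=S^\star(\eta\,\mathrm{Tr}X_j)$ satisfies $S_j/\eta\to X_j$, and $\operatorname{rank}S_j\ge\operatorname{rank}X_j$ for small $\eta$.

By first-order optimality, the range of $S_j$ lies in the eigenspace of the smallest eigenvalue of $(I-\nabla C(S_j))/\eta$. By (12), this matrix tends to $M_j-\mu_jI$. Since the solution is strict and $X_j\neq0$, the smallest eigenvalue of the limit has multiplicity $\operatorname{rank}X_j$. Continuity of eigenvalues gives $\operatorname{rank}S_j\le\operatorname{rank}X_j$ for small $\eta$. ∎

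## Appendix B: Proof of Lemma 2

Add a coordinate with index 0. For large $t$, put

$$D'=\begin{bmatrix}t^{-3}&0\\0&D\end{bmatrix},\qquad T'=\begin{bmatrix}0&-t\,s^H(D+t^{-3}I)\\-t(D+t^{-3}I)s&T\end{bmatrix}.$$

These matrices do not depend on $j$. Fix $j$, drop the index, and define

$$\hat X=\begin{bmatrix}t^2/\theta&ts^H\\ts&X+\theta ss^H\end{bmatrix},\qquad J=\begin{bmatrix}-\theta s^H/t\\I\end{bmatrix},\qquad\hat M=JMJ^H.$$

Both $\hat X$ and $\hat M$ are positive semidefinite. Also $\hat XJ=\left[\begin{smallmatrix}0\\X\end{smallmatrix}\right]$, so $\hat X\hat M=0$. Thus $(\hat X,\hat M)$ solves $(D',\hat T)$, where

$$\hat T=\hat M-D'\hat X-\hat XD'=T'+\begin{bmatrix}\mu&-\theta s^HM/t\\-\theta Ms/t&0\end{bmatrix},\qquad\mu=\frac{\theta^2s^HMs}{t^2}-\frac2{\theta t}.$$

The matrix $T'+\mu I-\hat T$ has a zero $(0,0)$ entry, and its other entries are $\mathcal O(1/t)$. Let $(X',M')$ solve $(D',T'+\mu I)$. By (7), the $(0,0)$ entry of $X'-\hat X$ is $\mathcal O(t^{1/2})$, and all its other entries are $\mathcal O(1/t)$.

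Consequently, the Schur complement of $X'_{00}$ in $X'$ tends to $X$, and the lower right block of $M'$ tends to $M$. For large $t$,

$$\operatorname{rank}X'\ge1+\operatorname{rank}X,\qquad\operatorname{rank}M'\ge\operatorname{rank}M.$$

The right-hand sides sum to $N+1$, so both inequalities are equalities and the solution is strict. Finally, $\mathrm{Tr}X'=t^2/\theta_j+\mathcal O(t^{1/2})$ is strictly increasing in $j$ for large $t$. Apply Lemma 1 to $(D',T')$ with these values of $\mu$. ∎

## Appendix C: Proof of Lemma 3

The pair $(\mathrm{diag}(X,0),\mathrm{diag}(M,0))$ solves $(D',\mathrm{diag}(T,0))$. When we compare it with $(X',M')$, the right side of (7) is $\mathcal O(\epsilon^3)$. We may therefore write

$$X'=\begin{bmatrix}X_1&\epsilon^2x\\\epsilon^2x^H&\epsilon^3\xi\end{bmatrix},\qquad M'=\begin{bmatrix}M_1&\epsilon m\\\epsilon m^H&\epsilon^2\nu\end{bmatrix},$$

with $X_1\to X$, $x=\mathcal O(1)$ and $\xi=\mathcal O(1/\epsilon)$. The linear equation in (6) gives $M_1\to M$ and

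$$m=e_1+(I+\epsilon D)x,\qquad\nu=1/a+2\xi. \tag{13}$$

The off-diagonal blocks of $X'M'=0$ read $X_1m=-\epsilon^3\nu x$ and $M_1x=-\epsilon^2\xi m$. Hence $Xm\to0$ and $Mx\to0$. Let $\Pi$ be the orthogonal projector onto the range of $M$, which equals $\ker X$ by strictness. Then $(I-\Pi)m\to0$ and $\Pi x\to0$, so (13) gives $m\to\Pi e_1$.

Let $U$ and $V$ have orthonormal columns spanning the ranges of $M$ and $X$. For small $\epsilon$, both $U^HM_1U$ and $V^HX_1V$ are positive definite. (If $X=0$, terms involving $V$ are omitted.) Compress $M'$ by $\mathrm{diag}(U,1)$ and $X'$ by $\mathrm{diag}(V,1)$. The Schur complements of the leading blocks are $\epsilon^2\alpha\ge0$ and $\epsilon^3\alpha'\ge0$, where

$$\begin{aligned}\alpha&=\nu-m^HU(U^HM_1U)^{-1}U^Hm=\nu-1/h+o(1),\\ \alpha'&=\xi-\epsilon\,x^HV(V^HX_1V)^{-1}V^Hx=\xi+\mathcal O(\epsilon).\end{aligned}$$

Thus $\operatorname{rank}M'\ge\operatorname{rank}M$, with strict inequality if $\alpha>0$. Likewise $\operatorname{rank}X'\ge\operatorname{rank}X$, with strict inequality if $\alpha'>0$. The new ranks sum to at most $N+1$, so $\alpha\alpha'=0$. By (13),

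$$\alpha-2\alpha'\to1/a-1/h\ne0.$$

For small $\epsilon$, exactly one rank therefore grows, and it grows by one. The new solution is strict.

It remains to find the level. We use the fact that the pseudoinverse is continuous on matrices of a fixed rank.

If $a>h$, then $\alpha'>0$, so the rank of $X$ grows. The matrix $M'$ tends to $\mathrm{diag}(M,0)$ and has the same rank. Hence $h'\to h$.

If $a<h$, then $\alpha>0$ and $\alpha'=0$, so $\nu\to1/a$ and $X'^\dagger\to\mathrm{diag}(X^\dagger,0)$. The projection of $e_1$ onto the range of $M'$ is $y=e_1-X'X'^\dagger e_1$. Its last entry is $\mathcal O(\epsilon^2)$, because the last row of $X'$ is. With $E=\mathrm{diag}(I,\epsilon)$,

$$\tilde y=E^{-1}y\to\begin{bmatrix}\Pi e_1\\0\end{bmatrix},\qquad\tilde M=E^{-1}M'E^{-1}\to\begin{bmatrix}M&\Pi e_1\\e_1^H\Pi&1/a\end{bmatrix}.$$

Both $\tilde M$ and its limit have rank $\operatorname{rank}M+1$. Since $y$ lies in the range of $M'$, we have $y^HM'^\dagger y=\tilde y^H\tilde M^\dagger\tilde y$. Block inversion of the limit gives

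$$\frac1{h'}=\tilde y^H\tilde M^\dagger\tilde y\ \longrightarrow\ \frac1h+\frac{1/h^2}{1/a-1/h}=\frac1{h-a}.\qquad∎$$

## Appendix D: Proof of Lemma 4

Let $L=\lceil2n^4/\delta\rceil$. For $1\le i,j\le n$, put

$$c_i=L^i,\qquad w_{ij}=\frac{c_i^4+c_j^4}{2c_i^2c_j^2},\qquad\Gamma=\sum_{i\ne j}w_{ij}K_{ij}^2.$$

Then $w_{ii}=1$, and $w_{ij}\ge L^2/2$ for $i\neq j$. Index the antennas by $0,\ldots,n$, and let

$$G=\mathrm{diag}(0,c_1^2,\ldots,c_n^2),\qquad D=G^2+I/2.$$

Let row and column 0 of $T$ vanish. Set $T_{ii}=2Lc_i^2$, and $T_{ij}=-2w_{ij}c_ic_jK_{ij}$ for $i\ne j$.

We first estimate $q^\star=\min\{q(X):X\succeq0,\ \mathrm{Tr}X=1\}$. Put $Y_{ij}=c_ic_jX_{ij}$ for $i,j\ge1$, so that $Y\succeq0$. Then

$$q(X)+\Gamma=2L\,\mathrm{Tr}Y+\sum_{i\ne j}w_{ij}|Y_{ij}-K_{ij}|^2+\sum_iY_{ii}^2+\sum_{j\ge1}c_j^4|X_{0j}|^2+\tfrac12\mathrm{Tr}(X^2). \tag{14}$$

For an upper bound, take $Y$ optimal in (10). Its trace is $\tau=\tau(K)\le n^2$, so the corresponding block of $X$ has trace at most $n^2/L^2\le1$. Put the remaining trace in $X_{00}$, and set $X_{0j}=0$ for $j\ge1$. This gives $q^\star+\Gamma\le2L\tau+n^4+\frac12$.

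For a lower bound, take $R$ optimal in (10). From $\mathrm{Tr}(RY)\ge0$ and $|R_{ij}|\le1$ we get

$$\mathrm{Tr}Y\ge\tau-\sum_{i\ne j}|Y_{ij}-K_{ij}|.$$

Since $w_{ij}z^2-2Lz\ge-2$ for $i\ne j$ and real $z$, (14) gives $q^\star+\Gamma\ge2L\tau-2n^2$. Therefore

$$|q^\star+\Gamma-2L\tau|\le2n^4. \tag{15}$$

The number $\beta=2L^{4n}$ bounds $\|D\|$ and $\|T\|$. Choose

$$\eta=\frac1{16\beta^3},\qquad H=\begin{bmatrix}G\\I-\eta T/2\end{bmatrix}.$$

Then $A-B=(I-\eta T/2)^2\succ0$, $\|A-B-I\|\le\frac54\eta\beta$, and $\|A\|\le\frac{13}4\beta$.

For $X\succeq0$ of unit trace, expand $C(\eta X)$ using $0\le\log(1+z)-z+z^2/2\le z^3/3$ for $z\ge0$. Its difference from $\eta-\eta^2q(X)$ has three parts:

- The cubic remainder is at most $\eta^3\|A\|^3/3\le11.5\,\beta^3\eta^3$ in absolute value.
- The term $\eta^3\mathrm{Tr}(T^2X)/4$ is at most $\beta^2\eta^3/4$.
- Replacing $A$ by $B+I$ in $\frac{\eta^2}2\mathrm{Tr}(AXAX)$ costs at most $\frac{\eta^2}2\|A-B-I\|\,\|A+B+I\|\le3.5\,\beta^2\eta^3$.

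The total is at most $16\beta^3\eta^3=\eta^2$. Since full power is optimal, $|(\eta-C_{\rm s}(\eta))/\eta^2-q^\star|\le1$. Together with (15), this bounds the left side of (11) by $(2n^4+1)/(2L)\le\delta$.

All the data have polynomial bit length. They are obtained by a bounded number of stages of rational arithmetic, powering and summation, and so are computable in $\mathsf{NC}$. ∎

## Appendix E: Proof of Lemma 5

The admissible matrices $Z$ are the Gram matrices of vectors of norm at most one. Such vectors are exactly the midpoints of pairs of unit vectors, in a space of large enough dimension. The equations can thus be written as

$$\sum_{i<j}a^l_{ij}\langle u_i,u_j\rangle=b_l \tag{16}$$

in real unit vectors $u_1,u_2,\ldots$. Dividing the equations and $\sigma$ by a common number, we may assume $\sum_{i<j}|a^l_{ij}|\le1$ and $\sigma\le1$.

We replace (16) by linear relations among unit vectors. To *require* $x\perp x'$, add a new unit vector $x''$ and the relation $5x''=3x+4x'$. This relation can hold exactly if and only if $\langle x,x'\rangle=0$. If its residual has norm at most $\zeta\le1$, then $24|\langle x,x'\rangle|\le11\zeta$, so $|\langle x,x'\rangle|\le\zeta$.

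Add a unit vector $u_0$. For each $1\le i<j$, add unit vectors $y_{ij},p_{ij},p'_{ij}$ and impose

$$5p_{ij}=3u_0+4u_i,\quad5p'_{ij}=4y_{ij}-3u_j,\quad p_{ij}\perp p'_{ij},\quad u_0\perp u_j,\quad y_{ij}\perp u_i. \tag{17}$$

For each $l$, add unit vectors $z_l,z'_l$ and impose

$$\sum_{i<j}a^l_{ij}y_{ij}-b_lu_0=z_l+z'_l,\qquad z_l\perp u_0,\qquad z'_l\perp u_0. \tag{18}$$

In case (a), choose orthonormal $u_0,v,v'$ orthogonal to a solution of (16), and set

$$y_{ij}=\langle u_i,u_j\rangle u_0+\sqrt{1-\langle u_i,u_j\rangle^2}\,v.$$

Then (17) defines unit vectors $p_{ij},p'_{ij}$ and holds exactly. The left side of (18) is $cv$ with $|c|\le1$, so we may take $z_l,z'_l=\frac c2v\pm\sqrt{1-c^2/4}\,v'$. All residuals vanish.

Conversely, suppose all residuals have norm at most $\zeta\le1$. By (17),

$$|\langle3u_0+4u_i,\ 4y_{ij}-3u_j\rangle|\le25\zeta+11\zeta.$$

Expanding this product and using the last two conditions in (17) gives $|\langle u_0,y_{ij}\rangle-\langle u_i,u_j\rangle|\le61\zeta/12\le6\zeta$. The inner product of (18) with $u_0$ then shows that (16) holds to within $9\zeta$. In case (b), some residual therefore has norm at least $\sigma/9$.

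The sum of the squared residuals is $\mathrm{Tr}(WR)$, where $R$ is the Gram matrix of all the unit vectors. The matrix $W\succeq0$ is rational, has trace at least one, and is computable in $\mathsf{NC}$. Let $K$ be the off-diagonal part of $W/\mathrm{Tr}W$. Then $|K_{ij}|\le1$, and by (10) the minimum of $\mathrm{Tr}(WR)$ is $(1-\tau(K))\,\mathrm{Tr}W$. The lemma follows with $\gamma=\sigma^2/(81\,\mathrm{Tr}W)$. ∎
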